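\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\KUI}{$\mathit{KU}$-Introspection}
\newcommand{\AUI}{$\mathit{AU}$-Introspection}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\od}{\mathbf{o}}
\newcommand{\FL}{\mathsf{FL}}
\newcommand{\Tp}{\mathrm{Tp}}

\title{Partitional Models of Unawareness\\and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partitional models of Fritz and Lederman are meant to provide a logically simple account of unawareness, compatible with imposing the axioms of Dekel, Lipman and Rustichini at a distinguished state. We determine how far this simplicity extends from single sentences to infinite theories. Without those axioms, the logic is strongly complete and countable models suffice. With them, it is not compact, and there is a decidable set of quantifier-free sentences about one agent which has a model if and only if the continuum hypothesis is false. For finitely many agents and countably many proposition letters, we obtain two exact bounds. Every satisfiable theory has a model with at most $2^{\aleph_0}$ states, and some need that many. Consequence from a recursively enumerable theory is $\Sigma^2_1$-complete, so no calculus definable in second-order arithmetic is sound and strongly complete, even with infinitary rules. The lower bounds use only one agent, one proposition letter, and one of the three axioms, \KUI{}.
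\end{abstract}

\section{Introduction}

Fritz and Lederman \cite{FL} argue that standard state spaces can accommodate unawareness, provided that the three axioms of Dekel, Lipman and Rustichini \cite{DLR} (``DLR'') are imposed only at the states which the analyst regards as real. Their proposal has two stages. In a \emph{partitional model}, each state supplies a partition, and the agent is aware of the unions of its cells. In a \emph{partitional DLR model}, the three axioms are moreover valid in a distinguished state. For the first class, Fritz and Lederman prove completeness and decidability, using finite models. For the second, they conjecture an axiomatization. Logical simplicity of this kind is one of their main arguments for standard state spaces.

Both the theorem and the conjecture concern single sentences. But a full description of what an agent knows is an infinite set of sentences, and one would like to be assured that any consistent description has a model. This assurance is called \emph{strong} completeness. Holliday \cite[section~1.1]{Holliday} points out that Fritz and Lederman prove weak completeness, and obtains strong completeness for a rival semantics based on partial states. To our knowledge, the question has not been addressed for partitional DLR models.

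We show that Fritz and Lederman's theorem can be strengthened in this way, and that their conjecture cannot. Section~2 records the positive result. Section~3 gives a short description of an agent which has a partitional DLR model, but none with fewer than $2^{\aleph_0}$ states. Section~4 contains the main construction, which turns a continuously presented hypergraph on Cantor space into a set of sentences about what an agent knows of her own awareness. Every finite part of this set has a finite partitional DLR model, but the whole set has a partitional DLR model just in case the hypergraph is not 2-colorable. From this we derive non-compactness, a theory whose satisfiability is equivalent to the negation of the continuum hypothesis, and the $\Sigma^2_1$-hardness of consequence. Section~5 shows that the bounds on size and complexity are both optimal. Section~6 considers restricting the vocabulary and restricting the events, and section~7 concludes. Nothing we prove depends on whether the conjecture about single sentences is true.

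The closest precedents are found in general modal logic. If ``aware of'' is read as ``knows whether'', \KUI{} becomes the McKinsey axiom. Van Benthem \cite{vB} showed that the frames for that axiom lack the L\"owenheim--Skolem property, and Wang \cite{Wang} that its logic is not compact.\footnote{The use of modal axioms to express non-colorability goes back at least to Hughes \cite{Hughes}. The idea of letting obstructions to coloring disappear in a limit is used by Hodkinson and Venema \cite{HV}; see also Goldblatt and Hodkinson \cite{GH}.} Thomason \cite{Thomason} reduced second-order logic to a modal consequence relation, but his premises are required to be valid on a frame, and so bring their own quantification over events. Our class of models is fixed, and our premises only have to be true at one state under one valuation. Within the study of awareness, Halpern and R\^ego \cite{HR} prove undecidability for a recursively axiomatizable logic with propositional quantifiers. Our language has neither quantifiers nor common knowledge.

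\section{Partitional Models}

\subsection{Models and Theories}

We work in ZFC. Sentences are built from letters $p_0,p_1,\dots$ with $\neg$, $\wedge$ and operators $K_i$ and $A_i$, where $i$ ranges over a fixed finite non-empty set $I$ of agents. $U_i$ abbreviates $\neg A_i$. A sentence without these operators is \emph{propositional}.

The following definitions are from \cite{FL}. A \emph{partitional model} is a structure $\langle\Omega,R^i,\approx^i\rangle_{i\in I}$ in which each $R^i$ is a reflexive and transitive relation on the set of states $\Omega$, and $\approx^i_x$ is an equivalence relation on $\Omega$ for each state $x$. Every subset of $\Omega$ is an \emph{event}. Writing $P^i(x)=\{y:R^ixy\}$, put
\[
k^i(E)=\{x:P^i(x)\subseteq E\},\qquad a^i(E)=\{x:E\text{ is a union of cells of }\approx^i_x\}.
\]
A valuation assigns events to the letters. It extends to an assignment of an event $\llbracket\varphi\rrbracket$ to each sentence $\varphi$, with $\neg$, $\wedge$, $K_i$ and $A_i$ interpreted by complement, intersection, $k^i$ and $a^i$. A sentence is \emph{valid in} a state if it is true there under all valuations. A \emph{partitional DLR model}, for short a \emph{DLR model}, is a partitional model with a distinguished state $\alpha$ in which the following are valid for each agent:
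\begin{itemize}
\item[] Plausibility: $Up\to(\neg Kp\wedge\neg K\neg Kp)$
\item[] \KUI{}: $\neg KUp$
\item[] \AUI{}: $Up\to UUp$
\end{itemize}
Say that a set \emph{splits} another if it contains some but not all of its members. Then \KUI{} requires that $a(E)$ meet $P(\alpha)$ for every event $E$. \AUI{} requires that whenever $E$ splits a cell of $\approx_\alpha$, so does $a(E)$.

A \emph{theory} is any set of sentences. A theory $\Gamma$ \emph{holds at} a state if some one valuation makes all its members true there, and it \emph{has a DLR model} if it holds at the distinguished state of one. We write $\Gamma\models\varphi$ if $\Gamma\cup\{\neg\varphi\}$ has no DLR model.

\subsection{Strong Completeness without the DLR Axioms}

Let $\FL$ be the calculus of \cite[Theorem~4]{FL}. It consists of classical propositional logic, the axioms and rules of S4 for each $K_i$, the axioms $A_i\top$, $A_i\varphi\to A_i\neg\varphi$ and $(A_i\varphi\wedge A_i\psi)\to A_i(\varphi\wedge\psi)$, and the rule which takes a theorem $\varphi\leftrightarrow\psi$ to $A_i\varphi\leftrightarrow A_i\psi$. Fritz and Lederman show that it derives exactly the sentences valid in all states of all partitional models. Infinite theories cause no further difficulty:

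\begin{thm}\label{thm-base}
Every $\FL$-consistent theory holds at a state of a countable partitional model.
\end{thm}

The proof uses only standard methods, and is given in Appendix~\ref{app-base}.

\section{How Many States Are Needed?}

Our lower bounds concern a single agent, so we omit the index. (Other agents can be added by interpreting all their relations as identity.) The theories involved will be of a simple form. Call $K\beta$ a \emph{report} if $\beta$ is a Boolean combination of sentences $A\varphi$ with $\varphi$ propositional. We first describe a way of building models for sets of reports.

\subsection{Patterns and Fans}

Let $\C=\{0,1\}^\N$ be Cantor space, and let $\ev=000\dots$ and $\od=1000\dots$. Given a model and a valuation, the \emph{name} of a state $x$ is the sequence $\nu(x)\in\C$ of the truth values of $p_0,p_1,\dots$ at $x$. Propositional sentences express exactly the events $\nu^{-1}(D)$ with $D$ clopen. The \emph{profile} of $x$ is
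\[
\pi(x)=\{D\subseteq\C: D\text{ is clopen and }x\in a(\nu^{-1}(D))\}.
\]
Which reports are true at $\alpha$ depends only on the profiles of the states in $P(\alpha)$.

We will specify profiles by listing pairs of names which the agent fails to distinguish.

\begin{definition}
A \emph{pattern} is a set $Q$ of two-element subsets of $\C$, called its \emph{pairs}, each of which is contained in a clopen set disjoint from all the other pairs. A set $X\subseteq\C$ \emph{respects} $Q$ if it splits no pair of $Q$. The \emph{profile} $\pi(Q)$ is the set of clopen sets which respect $Q$.
\end{definition}

Let $Y\subseteq\C$ contain $\ev$, let $(Q_j)_{j\in J}$ be a non-empty family of patterns whose pairs are subsets of $Y$, and fix $j_0\in J$. The \emph{fan} on these data is the following model with valuation.\footnote{Its accessibility relation has the same shape as that of the four-state example in \cite[section~4.3]{FL}.}
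\begin{itemize}
\item The set of states is the disjoint union of $\{\alpha\}$, $Y$ and $J$.
\item $P(\alpha)$ is the set of all states, and $P(x)=\{x\}$ for $x\neq\alpha$.
\item Each $y\in Y$ has the name $y$. All other states have the name $\ev$.
\item For $j\in J$, the non-singleton cells of $\approx_j$ are the pairs of $Q_j$.
\item For $x\in\{\alpha\}\cup Y$, $\approx_x$ is obtained from $\approx_{j_0}$ by merging all of $J$ into the cell of the state $\ev\in Y$.
\end{itemize}

\begin{lem}\label{lem-fan}
Every state of the fan has the profile of some $Q_j$. If $E$ is an event such that $E\cap Y$ respects some $Q_j$, then the three DLR axioms are true at $\alpha$ when $p$ expresses $E$. In particular, if every subset of $Y$ respects some $Q_j$, the fan is a DLR model.
\end{lem}

\begin{proof}
The state $j$ has profile $\pi(Q_j)$. The states in $\{\alpha\}\cup Y$ have profile $\pi(Q_{j_0})$, since the states merged into the cell of $\ev$ all have the name $\ev$.

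Let $E\cap Y$ respect $Q_j$. Then $j\in a(E)\cap P(\alpha)$, which gives \KUI{}. Now assume $\alpha\notin a(E)$. Then $\ev\notin a(E)$, while $j\in a(E)$ and $j\approx_\alpha\ev$. This gives \AUI{}. Finally, $E$ splits a cell of $\approx_\alpha$, and that cell does not contain $\alpha$. So $E$ omits some state, whence $\alpha\notin k(E)$. And $E$ contains some $x\neq\alpha$, whence $x\in k(E)$ and $\alpha\notin k(\Omega\setminus k(E))$. This gives Plausibility.
\end{proof}

\subsection{An Example}

Let $\theta_n$ be $\neg p_2\wedge\dots\wedge\neg p_{n+1}\wedge p_{n+2}$, so that $\theta_0$ is $p_2$. These sentences are pairwise incompatible; one may read $\theta_n$ as saying that a machine first fails on day $n$. Consider an agent who knows, for each $n$, that she is aware of this event but not of both of two more specific events:
\[
\Gamma_{\mathfrak c}=\bigl\{K\bigl(A\theta_n\wedge(U(\theta_n\wedge p_0)\vee U(\theta_n\wedge p_1))\bigr):n\in\N\bigr\}.
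\]

\begin{thm}\label{thm-size}
$\Gamma_{\mathfrak c}$ has a DLR model. If $\Gamma_{\mathfrak c}$ holds at a state $\alpha$ of a partitional model and \KUI{} is valid in $\alpha$, then $|P(\alpha)|\geq 2^{\aleph_0}$.\footnote{The counting argument is in the spirit of van Benthem's argument for the McKinsey axiom \cite{vB}.}
\end{thm}

\begin{proof}
Let $Y_n$ consist of the four sequences $bb'0^n1\ev$, for $b,b'\in\{0,1\}$. Consider all patterns consisting of one pair from each $Y_n$. Any $X\subseteq\C$ respects one of them, since two members of each $Y_n$ lie on the same side of $X$. So the fan on $\C$ and these patterns is a DLR model. Each pattern is respected by the set defined by $\theta_n$, and its pair in $Y_n$ is split by the set defined by $\theta_n\wedge p_0$ or by $\theta_n\wedge p_1$. So $\Gamma_{\mathfrak c}$ holds at $\alpha$.

For the second claim, let $\gamma_0$, $\gamma_1$ and $\gamma_2$ be $p_0$, $p_1$ and $p_0\leftrightarrow p_1$. For each $f:\N\to\{0,1,2\}$, let $E_f=\bigcup_n\llbracket\theta_n\wedge\gamma_{f(n)}\rrbracket$, and use \KUI{} to choose $x_f\in P(\alpha)\cap a(E_f)$. Suppose $x_f=x_{f'}$ and $f(n)\neq f'(n)$. At this state the agent is aware of $\theta_n$, $E_f$ and $E_{f'}$, and hence of $\theta_n\wedge\gamma_{f(n)}$ and $\theta_n\wedge\gamma_{f'(n)}$. Each of the three $\gamma$'s is equivalent to the biconditional of the other two. So she is aware of both $\theta_n\wedge p_0$ and $\theta_n\wedge p_1$, contrary to $\Gamma_{\mathfrak c}$. Thus $f\mapsto x_f$ is injective.
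\end{proof}

\section{Awareness and Coloring}

The example uses the fact that \KUI{} applies to events which no sentence expresses. How much can reports make this axiom say about such events? We will show that they can make it say that an arbitrary continuously presented hypergraph has no 2-coloring.

\subsection{From Hypergraphs to Theories}

\begin{definition}
A \emph{presentation} is a continuous function $h:\N\times\C\times\N\to\C$. Its \emph{edges} are the sets $H_{m,z}=\{h(m,z,n):n\in\N\}$. A \emph{2-coloring} of $h$ is any function $g:\C\to\{0,1\}$ which is constant on no edge. The presentation is \emph{computable} if an algorithm computes each bit of $h(m,z,n)$, given $m$, $n$ and an oracle for $z$.
\end{definition}

There are two obstacles. Reports only speak of clopen sets, whereas a coloring may be arbitrary. And if a set of reports allows certain profiles, it also allows their limits. The first obstacle is removed by the following lemma.

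\begin{lem}\label{lem-rigid}
In any partitional model with a valuation, if $\pi(x)=\pi(Q)$ for a pattern $Q$, then every $X\subseteq\C$ with $x\in a(\nu^{-1}(X))$ respects $Q$.
\end{lem}

\begin{proof}
Let $\{u,u'\}\in Q$. It suffices to find states $y\approx_x y'$ with the names $u$ and $u'$. Take a clopen $B\supseteq\{u,u'\}$ disjoint from the other pairs, and a clopen $D\subseteq B$ containing $u$ but not $u'$. Since $D\notin\pi(x)$, there are $y\approx_x y'$ with $\nu(y)\in D$ and $\nu(y')\notin D$. No clopen set which respects $Q$ can split $\{\nu(y),\nu(y')\}$.

If $\nu(y)\neq u$, some clopen subset of $D$ contains $\nu(y)$ but not $u$. It meets no pair of $Q$, yet splits $\{\nu(y),\nu(y')\}$. So $\nu(y)=u$. If $\nu(y')\neq u'$, some clopen subset of $B$ contains $u$ and $u'$ but not $\nu(y')$. It too respects $Q$ and splits $\{\nu(y),\nu(y')\}$. So $\nu(y')=u'$.
\end{proof}

To deal with the second obstacle, we design a family of patterns which already contains its limits. For $n\in\N$ and $w\in\C$, let
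\[
\langle n,w\rangle=\begin{cases}0\,0^n1\,w&\text{if $n$ is even,}\\ 1\,0^n1\,w&\text{if $n$ is odd.}\end{cases}
\]
The \emph{blocks} $B_n=\{\langle n,w\rangle:w\in\C\}$ are pairwise disjoint clopen copies of $\C$, and contain neither $\ev$ nor $\od$. On the first $n+1$ coordinates, the members of $B_n$ agree with $\ev$ if $n$ is even, and with $\od$ if $n$ is odd. Let $b_n=\langle n,\ev\rangle$. Given a presentation $h$, consider the following patterns, for $m,n\in\N$ and $w,z\in\C$:
\begin{itemize}
\item[] $S_{n,w}$ has the single pair $\{\langle n,w\rangle,\langle n+1,w\rangle\}$.
\item[] $S_\infty$ has the single pair $\{\ev,\od\}$.
\item[] $T_{m,z}$ has the pair $\{b_0,b_{2m+2}\}$ and, for each $l$ with $h(m,z,l)\neq h(m,z,l+1)$, the pair
\[\{\langle 2m+3+l,\,h(m,z,l)\rangle,\ \langle 2m+3+l,\,h(m,z,l+1)\rangle\}.\]
\item[] $T_\infty$ has the single pair $\{b_0,\ev\}$.
\end{itemize}
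Different pairs of $T_{m,z}$ occupy different blocks, so it is a pattern. The $S$-patterns serve to copy a coloring from each block to the next, exchanging the colors. $T_{m,z}$ then tests the edge $H_{m,z}$. Its first pair has no effect on the test, but it ensures that the limit of the tests as $m$ grows is $T_\infty$. Without it the limit would be the empty pattern, which every set respects.

Write this family as $(Q_j)_{j\in J}$, where $J$ is the disjoint union of two copies of $(\N\times\C)\cup\{\infty\}$. Give each copy the topology of the one-point compactification of $\N\times\C$, so that $J$ is compact.

\begin{lem}\label{lem-color}
$h$ has a 2-coloring if and only if some $X\subseteq\C$ respects no $Q_j$. Likewise, $h$ has a Borel 2-coloring if and only if some Borel $X\subseteq\C$ respects no $Q_j$.
\end{lem}

\begin{proof}
Identify sets with their characteristic functions, and add modulo 2. Given a 2-coloring $g$, put
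\[
X(\langle n,w\rangle)=g(w)+n,\qquad X(\ev)=g(\ev)+1,\qquad X(\od)=g(\ev),
\]
and let $X$ be $0$ elsewhere. Then $X$ splits the pairs of $S_{n,w}$, $S_\infty$ and $T_\infty$. As $g$ is not constant on $H_{m,z}$, it differs on $h(m,z,l)$ and $h(m,z,l+1)$ for some $l$, and $X$ splits the corresponding pair of $T_{m,z}$.

Conversely, let $X$ respect no $Q_j$, and put $g(w)=X(\langle 0,w\rangle)$. The patterns $S_{n,w}$ give $X(\langle n,w\rangle)=g(w)+n$. So $X$ does not split $\{b_0,b_{2m+2}\}$, and must split another pair of $T_{m,z}$. Hence $g$ is not constant on $H_{m,z}$. Both constructions take Borel functions to Borel functions.
\end{proof}

We can now write down the theory. For $d\geq 1$, let $\mathcal D_d$ be the finite algebra of subsets of $\C$ which depend only on the first $d$ coordinates. For $D\in\mathcal D_d$, let $\varphi_D$ be a propositional sentence defining $D$, in some fixed normal form. For states and patterns alike, let $\pi_d(\cdot)=\pi(\cdot)\cap\mathcal D_d$. Put $\Pi_d=\{\pi_d(Q_j):j\in J\}$ and
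\[
\beta_d=\bigvee_{\rho\in\Pi_d}\Bigl(\bigwedge_{D\in\rho}A\varphi_D\wedge\bigwedge_{D\in\mathcal D_d\setminus\rho}U\varphi_D\Bigr),\qquad \Gamma_h=\{K\beta_d:d\geq 1\}.
\]
Thus $\beta_d$ is true at $x$ just in case $\pi_d(x)\in\Pi_d$, and $\beta_{d+1}$ implies $\beta_d$.

\begin{lem}\label{lem-closed}
All of the $\beta_d$ are true at a state $x$ if and only if $\pi(x)=\pi(Q_j)$ for some $j\in J$. If $h$ is computable, then $\Gamma_h$ is decidable, uniformly in an algorithm for $h$.
\end{lem}

\begin{proof}
We first check that $j\mapsto\pi_d(Q_j)$ is locally constant. If $n\geq d$, no member of $\mathcal D_d$ distinguishes a point of $B_n$ from $\ev$ (for even $n$) or from $\od$ (for odd $n$). So $\pi_d(S_{n,w})=\pi_d(S_\infty)$ for $n\geq d$, and $\pi_d(T_{m,z})=\pi_d(T_\infty)$ for $m\geq d$. For fixed $n$, $\pi_d(S_{n,w})$ is determined by the first $d$ bits of $w$. For fixed $m$, $\pi_d(T_{m,z})$ is determined by the first $d$ bits of $h(m,z,0),\dots,h(m,z,d)$, and these are locally constant in $z$.

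If all $\beta_d$ are true at $x$, the sets $\{j:\pi_d(Q_j)=\pi_d(x)\}$ therefore form a decreasing sequence of non-empty closed subsets of $J$. By compactness they have a common member $j$, and $\pi(x)=\pi(Q_j)$. The converse is immediate.

Let $h$ be computable. For each $m<d$, search for a number $t$ such that the finitely many bits just mentioned are computed within $t$ steps from every initial segment of $z$ of length $t$. The search ends because $\C$ is compact. So $\Pi_d$, and hence $K\beta_d$, can be computed from $d$. As $K\beta_d$ has length at least $d$, $\Gamma_h$ is decidable.
\end{proof}

\begin{thm}\label{thm-main}
For every presentation $h$, each finite subset of $\Gamma_h$ has a finite DLR model, and the following are equivalent:
\begin{itemize}
\item[(i)] $h$ has no 2-coloring.
\item[(ii)] $\Gamma_h$ has a DLR model.
\item[(iii)] $\Gamma_h$ holds at a state $\alpha$ of a partitional model such that \KUI{} is valid in $\alpha$.
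\end{itemize}
\end{thm}

\begin{proof}
Fix $d\geq 1$, and arrange $Y=\{b_0,\dots,b_{2d-1},\ev\}$ in a cycle, in this order. Take one single-pair pattern for each two neighbors on the cycle. The cycle has odd length, so every subset of $Y$ respects one of these patterns. By Lemma~\ref{lem-fan}, the resulting finite fan is a DLR model. All these patterns are among the $Q_j$, except for the one with the pair $\{b_{2d-1},\ev\}$, and on $\mathcal D_d$ that one has the same profile as $S_{2d-1,\ev}$. So $K\beta_1,\dots,K\beta_d$ are true at $\alpha$.

Assume (i). By Lemma~\ref{lem-color}, every subset of $\C$ respects some $Q_j$. By Lemmas~\ref{lem-fan} and \ref{lem-closed}, the fan on $\C$ and $(Q_j)_{j\in J}$ is a DLR model of $\Gamma_h$. This gives (ii), which trivially implies (iii).

Assume (iii), and let $X\subseteq\C$. By \KUI{}, there is an $x\in P(\alpha)\cap a(\nu^{-1}(X))$. By Lemma~\ref{lem-closed}, $x$ has the profile of some $Q_j$, and by Lemma~\ref{lem-rigid}, $X$ respects $Q_j$. As $X$ was arbitrary, Lemma~\ref{lem-color} gives (i).
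\end{proof}

Condition (iii) matters because Fritz and Lederman themselves doubt Plausibility, and Holliday rejects it. Our lower bounds survive if one gives up Plausibility, \AUI{}, or both.

\subsection{Non-Compactness}

The simplest presentation already rules out strong completeness for the calculus of \cite[Conjecture~1]{FL}, and for any other sound calculus with finite derivations.

\begin{cor}\label{cor-compact}
There is a decidable set of reports which has no DLR model, although each of its finite subsets has a finite DLR model.
\end{cor}

\begin{proof}
Let $h(m,z,0)=\ev$, and $h(m,z,n)=\od$ for $n>0$. The only edge is $\{\ev,\od\}$, so $h$ has a 2-coloring. Apply Theorem~\ref{thm-main} and Lemma~\ref{lem-closed}.
\end{proof}

\subsection{The Continuum Hypothesis}

Non-compactness on its own need not be alarming. The logic of common knowledge is not compact either, and there an infinitary rule repairs the defect. To see that the present case is different, it helps to describe hypergraphs by means of infinite clauses.

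Fix finitely many symbols, each taking a fixed number of arguments from $\N$ and a fixed number from $\C$. A \emph{variable} is a symbol together with arguments. A \emph{literal} is a variable $V$, its negation $\neg V$, or one of the constants $\top$ and $\bot$. We write $V^1$ for $V$ and $V^0$ for $\neg V$. Code each literal $\ell$ injectively by a sequence $\#\ell=0^t1z\in\C$, where $t$ effectively codes the symbol, sign and numerical arguments, and $z$ interleaves the arguments from $\C$ (or is $\ev$, if there are none).

A \emph{clause} is a disjunction of an infinite sequence of literals; finite clauses are padded by repetition. A \emph{scheme} is an algorithm which, given a fixed number of parameters from $\N$ and $\C$, computes the codes of the literals of a clause. A \emph{system} is a finite list of schemes. It is \emph{solvable} if some assignment of truth values to the variables makes all of its clauses true, for all values of the parameters.

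\begin{lem}\label{lem-clause}
From a system one can effectively obtain a computable presentation which has a 2-coloring if and only if the system is solvable.
\end{lem}

\begin{proof}
We use the familiar reduction of satisfiability to hypergraph coloring. The edges are $\{\#\top,\#\bot\}$, the sets $\{\#V,\#\neg V\}$ for all variables $V$, and the sets $\{\#\bot,\#\ell_0,\#\ell_1,\dots\}$ for all clauses $\bigvee_n\ell_n$. They have a computable presentation, in which $m$ codes the kind of edge and its numerical parameters, and $z$ codes its parameters from $\C$. Given a solution, color the codes of true literals 1, and everything else 0. Given a 2-coloring, we may assume that $\#\bot$ has color 0, and we obtain a solution by making true the literals whose codes have color 1.
\end{proof}

\begin{thm}\label{thm-ch}
There is a decidable set of reports which has a DLR model if and only if $2^{\aleph_0}\neq\aleph_1$. Each of its finite subsets has a finite DLR model.
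\end{thm}

\begin{proof}
Consider the system with the following two schemes, for $x,y\in\C$ and $m,l\in\N$:
\[
\bigvee_{n}\bigl(G(x,y,n)\vee G(y,x,n)\bigr),\qquad \neg G(x,y,m)\vee F(x,m,l)^{y(l)}.
\]
Read $F(x,m,l)$ as the $l$th bit of a sequence $f_m(x)$. The second scheme says that $G(x,y,m)$ implies $f_m(x)=y$. So the system is solvable just in case there are functions $f_n:\C\to\C$ such that for all $x$ and $y$, there is an $n$ with $f_n(x)=y$ or $f_n(y)=x$.

This is one of Sierpi\'nski's equivalents of the continuum hypothesis \cite{Sierpinski}; we recall the argument. If $\C$ has a well-ordering of type $\omega_1$, let $f_0(x),f_1(x),\dots$ list $x$ and its predecessors. Conversely, given the functions, take $Z\subseteq\C$ of size $\aleph_1$. For any $y$, some $x\in Z$ differs from all the $f_n(y)$, so $y=f_n(x)$ for some $n$. Hence $|\C|\leq\aleph_1$.

Now take $\Gamma_h$, for the presentation $h$ supplied by Lemma~\ref{lem-clause}, and apply Theorem~\ref{thm-main}.
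\end{proof}

So if ZFC is consistent, it does not settle whether this description of an agent has a DLR model.

\subsection{Complexity}

By \emph{second-order arithmetic} we mean the language with variables over $\N$ and over $\C$, whose atomic formulas are $s=t$ and $x(t)=1$, for arithmetical terms $s$ and $t$. A $\Sigma^2_1$ formula has the form $\exists X\varphi$, where $X$ ranges over subsets of $\C$ and $\varphi$ is a formula of second-order arithmetic with the additional atomic formulas $X(x)$. A set of natural numbers is $\Sigma^2_1$ if such a formula defines it. Hardness is understood in terms of computable many-one reductions.

\begin{thm}\label{thm-hard}
From a $\Sigma^2_1$ sentence $\Phi$ one can effectively obtain a decision procedure for a set of reports $\Gamma_\Phi$ such that $\Phi$ is true if and only if $\Gamma_\Phi\models\bot$.\footnote{The proof adapts Tseitin's device of introducing variables for subformulas \cite{Tseitin}. For the strength of coloring problems on countable hypergraphs with infinite edges, see \cite{DHPR}. For the complexity of Borel colorings of graphs, see \cite{TV}.}
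\end{thm}

\begin{proof}
By Lemmas~\ref{lem-closed} and \ref{lem-clause} and Theorem~\ref{thm-main}, it suffices to produce a system which is solvable just in case $\Phi$ is true. Let $\Phi$ be $\exists X\varphi$, with $\varphi$ in negation normal form. Let $\bar c$ range over assignments to the finitely many variables over $\N$ and $\C$ which occur in $\varphi$. The system has variables $X(y)$ for $y\in\C$, variables $[\psi](\bar c)$ for each subformula $\psi$, and variables $W_\psi(\bar c,l)$ for each subformula $\psi$ beginning with an existential quantifier over $\C$. It has the clauses $[\varphi](\bar c)$, and the following clauses for each subformula $\psi$:
\begin{itemize}
\item If $\psi$ is atomic or negated atomic: $\neg[\psi](\bar c)\vee\ell$. Here $\ell$ is $X(\bar c(x))$ or $\neg X(\bar c(x))$ if $\psi$ is $X(x)$ or $\neg X(x)$, respectively. Otherwise $\ell$ is the truth value of $\psi$ under $\bar c$, which is computable from $\bar c$.
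\item If $\psi$ is $\chi\wedge\chi'$: $\neg[\psi](\bar c)\vee[\chi](\bar c)$ and $\neg[\psi](\bar c)\vee[\chi'](\bar c)$.
\item If $\psi$ is $\chi\vee\chi'$: $\neg[\psi](\bar c)\vee[\chi](\bar c)\vee[\chi'](\bar c)$.
\item If $\psi$ is $\forall u\chi$, with $u$ of either sort: $\neg[\psi](\bar c)\vee[\chi](\bar c[b/u])$, for each value $b$.
\item If $\psi$ is $\exists n\chi$, with $n$ ranging over $\N$: $\neg[\psi](\bar c)\vee\bigvee_l[\chi](\bar c[l/n])$.
\item If $\psi$ is $\exists x\chi$, with $x$ ranging over $\C$: $\neg[\psi](\bar c)\vee[\chi](\bar c[y/x])\vee\bigvee_l W_\psi(\bar c,l)^{1-y(l)}$, for each $y\in\C$.
\end{itemize}
These are finitely many schemes. In the last of them, the infinite disjunction is false for exactly one $y$, namely the sequence of truth values of the $W_\psi(\bar c,l)$. So these clauses say that $[\psi](\bar c)$ implies $[\chi](\bar c[y/x])$ for that $y$.

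If some $X$ satisfies $\varphi$, we obtain a solution by giving each $X(y)$ and $[\psi](\bar c)$ its truth value, and letting the $W_\psi(\bar c,l)$ spell out a chosen witness whenever there is one. Conversely, a solution determines a set $X$. By induction on $\psi$, whenever $[\psi](\bar c)$ is assigned truth, $X$ and $\bar c$ satisfy $\psi$. So $X$ satisfies $\varphi$.
\end{proof}

This rules out a repair by infinitary rules. Let a \emph{calculus} be any set of rules $\langle\Delta,\varphi\rangle$, where the set of premises $\Delta$ may be empty, finite or infinite. Write $\Gamma\vdash\varphi$ if $\varphi$ belongs to every theory which includes $\Gamma$ and is closed under the rules.

\begin{cor}\label{cor-rules}
If a calculus is definable without parameters in second-order arithmetic, there is a decidable theory $\Gamma$ for which exactly one of $\Gamma\vdash\bot$ and $\Gamma\models\bot$ holds.
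\end{cor}

\begin{proof}
Theories are coded by members of $\C$, so $\vdash$ is definable in second-order arithmetic as well. A sentence $\Phi$ of second-order arithmetic may be regarded as a $\Sigma^2_1$ sentence with a vacuous quantifier. If there were no such $\Gamma$, the condition $\Gamma_\Phi\vdash\bot$ would define truth for second-order arithmetic within that language, contradicting Tarski's theorem.
\end{proof}

\section{Matching Upper Bounds}

Could other theories demand still more states, or raise still harder questions? The definition of a DLR model leaves room for this, since it quantifies over all subsets of a state space of arbitrary size. But neither further agents nor deeper nesting of operators can improve on our examples.

\begin{thm}\label{thm-upper}
For any finite non-empty set of agents:
\begin{itemize}
\item[(i)] Every theory which has a DLR model has one with at most $2^{\aleph_0}$ states, and no smaller cardinal has this property.
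\item[(ii)] The problem whether $\Gamma\models\varphi$, given a sentence $\varphi$ and an algorithm enumerating a theory $\Gamma$, is $\Sigma^2_1$-complete.
\end{itemize}
\end{thm}

The lower bounds are Theorems~\ref{thm-size} and \ref{thm-hard}. The upper bounds are proved in Appendix~\ref{app-upper}, by characterizing the complete theories which have DLR models.

\section{Two Restrictions}

\subsection{One Proposition Letter}

We have used infinitely many letters, but a single one is enough, at the cost of nesting operators more deeply. Let $\lambda_n$ be $p$ for even $n$ and $\neg p$ for odd $n$, and define
\[
\delta_0=p,\qquad \delta_{n+1}=\lambda_{n+1}\wedge\neg K\neg\delta_n,\qquad \eta_n=\delta_n\wedge\neg\delta_{n+2}.
\]
Let $\Gamma^*$ result from $\Gamma$ by substituting $U\eta_{n+1}$ for each $p_n$.

\begin{thm}\label{thm-one}
Theorems~\ref{thm-size} and \ref{thm-main} remain true with $\Gamma_{\mathfrak c}^*$ and $\Gamma_h^*$ in place of $\Gamma_{\mathfrak c}$ and $\Gamma_h$. Hence Theorems~\ref{thm-ch} and \ref{thm-hard} and both corollaries hold with sets of single-agent sentences in one letter in place of the theories mentioned there.
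\end{thm}

\begin{proof}
If $\Gamma^*$ holds at a state, so does $\Gamma$, under the valuation $p_n\mapsto\llbracket U\eta_{n+1}\rrbracket$. All the models we constructed were fans. So it suffices to turn a fan in which every subset of $Y$ respects some $Q_j$, and whose valuation makes a set of reports $\Gamma$ true at $\alpha$, into a DLR model of $\Gamma^*$.

Add new states $c_0,c_1,\dots$, with $P(c_n)=\{c_0,\dots,c_n\}$ and with $\approx_{c_n}$ the identity. For each old state $x$, keep $P(x)$ and the cells of $\approx_x$, add the cell $\{c_0\}\cup\{c_{n+1}:\nu(x)(n)=1\}$, and put the remaining new states in singleton cells. Let $p$ be true exactly at $c_0,c_2,c_4,\dots$. By induction, $\llbracket\delta_n\rrbracket=\{c_n,c_{n+2},\dots\}$, so $\llbracket\eta_n\rrbracket=\{c_n\}$.

Under the valuation $p_n\mapsto\llbracket U\eta_{n+1}\rrbracket$, the old states therefore keep their names, and the new states all have the name $\ev$. So the old states also keep their profiles, and $\Gamma^*$ holds at $\alpha$. At $\alpha$, at $\ev$ and at the members of $J$, all the new cells are singletons. Awareness of an event at these states thus depends only on its old members, and the verification of the DLR axioms in Lemma~\ref{lem-fan} goes through as before.

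If $\Gamma$ contains only the letters $p_0,\dots,p_{d-1}$, it is enough to add $c_0,\dots,c_d$, so finite fans yield finite models. Finally, substitution is computable and does not shorten sentences, so $\Gamma_h^*$ is decidable for computable $h$.
\end{proof}

\subsection{Measurable Events}

When they turn to decision theory, Fritz and Lederman work with a measure space. Would it help to require the DLR axioms only for measurable events? Let a \emph{measurable DLR model} of $\Gamma$ be a single-agent partitional model, with a state $\alpha$ and a $\sigma$-algebra $\mathcal B$ closed under $k$ and $a$, such that the DLR axioms are true at $\alpha$ under all valuations into $\mathcal B$, and the members of $\Gamma$ are true at $\alpha$ under one such valuation.

\begin{thm}\label{thm-meas}
$\Gamma_h$ has a measurable DLR model if and only if $h$ has no Borel 2-coloring.
\end{thm}

\begin{proof}
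In a measurable DLR model of $\Gamma_h$, $\nu^{-1}(X)\in\mathcal B$ for all Borel $X$. As in the proof of Theorem~\ref{thm-main}, every Borel $X$ then respects some $Q_j$, and Lemma~\ref{lem-color} applies.

Conversely, take the fan on $\C$ and $(Q_j)_{j\in J}$, and let $\mathcal B$ consist of the Borel subsets of the disjoint union of $\{\alpha\}$, $\C$ and $J$. The letters express Borel events. Let $E\in\mathcal B$. Then $k(E)$ is $E$ or $E\setminus\{\alpha\}$. The event $a(E)$ contains all or none of $\{\alpha\}\cup\C$. Its intersection with $J$ is defined by countably many conditions, each saying that $E$ agrees on two points which are Borel functions of $j$. So $\mathcal B$ is closed under $k$ and $a$. If $h$ has no Borel 2-coloring, $E\cap\C$ respects some $Q_j$ by Lemma~\ref{lem-color}, and Lemma~\ref{lem-fan} gives the DLR axioms for $E$. The members of $\Gamma_h$ are true at $\alpha$ as before.
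\end{proof}

The hypergraph in Corollary~\ref{cor-compact} has a Borel 2-coloring, so measurability does not restore compactness. Nor does it lower the bound of Theorem~\ref{thm-size}, since the events $E_f$ used there are countable unions of events expressed by sentences.

But it does change which agents can be modeled. Consider the graph which joins two members of $\C$ when they differ in exactly one bit, a standard example in descriptive combinatorics (see \cite{Bernshteyn}). It has an evident computable presentation $h$. It has a 2-coloring: choose a point in each component, and color by the parity of the number of differences from that point. It has no Borel 2-coloring. For under the fair coin measure, flipping a late bit shows that a Borel color class would occupy exactly half of every cylinder. It would then have measure $1/2$ and be independent of every Borel set, including itself. So $\Gamma_h$ is a decidable set of reports with a measurable DLR model but no DLR model.

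\section{Conclusion}

Partitional models remain simple when we pass from sentences to theories, but partitional DLR models do not. The reason is that \KUI{}, even at one state, says of every event that the agent considers it possible that she is aware of it. If she knows enough about her own awareness, this is a substantial combinatorial demand on the state space. Meeting it can take $2^{\aleph_0}$ states, and the claim that it cannot be met can express any $\Sigma^2_1$ statement; for the language considered here, nothing worse can happen. One who wants a strongly complete calculus of the usual kind for partitional models with the DLR axioms must therefore limit the events to which those axioms apply, and limiting them to a $\sigma$-algebra is not enough.

\appendix

\section{Proof of Theorem~\ref{thm-base}}\label{app-base}

A \emph{type} is a maximal $\FL$-consistent theory, and $\Tp$ is the set of types. Two types \emph{disagree on} a sentence if exactly one contains it. Write $t\preceq^i s$ if $\varphi\in s$ whenever $K_i\varphi\in t$. As usual for S4, $\preceq^i$ is reflexive and transitive, and if $K_i\varphi\notin t$, there is an $s$ with $t\preceq^i s$ and $\varphi\notin s$ (see \cite[chapter~4]{BdRV}). Write $s\sim^i_t s'$ if $s$ and $s'$ agree on every $\varphi$ with $A_i\varphi\in t$. This is an equivalence relation.

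\begin{lem}\label{lem-witness}
If $U_i\psi\in t$, there are types $s\sim^i_t s'$ which disagree on $\psi$.
\end{lem}

\begin{proof}
The set $\Delta=\{\varphi:A_i\varphi\in t\}$ contains $\top$, omits $\psi$, and is closed under negation, conjunction and provable equivalence. Let $\Delta^+$ consist of the members of $\Delta$ provably implied by $\psi$. Then $\Delta^+\cup\{\neg\psi\}$ is consistent, as otherwise $\psi$ would be equivalent to a member of $\Delta^+$. Extend it to a type $s'$. Next, $(s'\cap\Delta)\cup\{\psi\}$ is consistent. For otherwise $\psi$ would imply $\neg\varphi$ for some $\varphi\in s'\cap\Delta$, giving $\neg\varphi\in\Delta^+\subseteq s'$. Extend it to a type $s$. As $\Delta$ is closed under negation, $s$ and $s'$ agree on $\Delta$.
\end{proof}

Call a function $\tau$ from the states of a partitional model to $\Tp$ a \emph{labeling} if for all agents $i$ and states $x$:
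\begin{itemize}
\item[(L1)] If $R^ixy$, then $\tau(x)\preceq^i\tau(y)$. If $K_i\varphi\notin\tau(x)$, then $\varphi\notin\tau(y)$ for some $y\in P^i(x)$.
\item[(L2)] If $y\approx^i_x y'$, then $\tau(y)\sim^i_{\tau(x)}\tau(y')$. If $U_i\varphi\in\tau(x)$, then $\tau(y)$ and $\tau(y')$ disagree on $\varphi$ for some $y\approx^i_x y'$.
\end{itemize}
Given a labeling, let each letter be true at the states whose labels contain it. By induction on $\varphi$, with (L1) and (L2) supplying the modal steps, $\varphi$ is true at $x$ if and only if $\varphi\in\tau(x)$. So $\tau(x)$ holds at $x$.

To prove the theorem, extend the given theory to a type. Take a countable set $\Omega$ of types containing it which includes, for each $t\in\Omega$, a witness for each $K_i\varphi\notin t$, and two witnesses as in Lemma~\ref{lem-witness} for each $U_i\psi\in t$. Restricting $\preceq^i$ and $\sim^i_t$ to $\Omega$ gives a partitional model on which the identity is a labeling. \qed

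\section{Proof of Theorem~\ref{thm-upper}}\label{app-upper}

\subsection{Which Types Have DLR Models?}

A type is \emph{$i$-final} if it contains $\varphi\to K_i\varphi$ for all $\varphi$. For a type $r$, let $C^i_r$ be the set of ordered pairs $(s,s')$ of $i$-final types such that $r\preceq^i s$, $r\preceq^i s'$ and $s\sim^i_r s'$. We allow $s=s'$. These are the candidates for the types of two distinct states in one cell of $\approx^i_\alpha$, when $\alpha$ has type $r$.

An event may split the states of a single type. To allow for this, let a \emph{shadow} be a function $f$ from $\Tp$ to the non-empty subsets of $\{0,1\}$. It \emph{can split} $(s,s')$ if some member of $f(s)$ differs from some member of $f(s')$. It \emph{can join} $(s,s')$ if $f(s)\cap f(s')\neq\emptyset$. A pair $(t,t')\in C^i_r$ \emph{answers} $f$ if:
\begin{itemize}
\item[(A1)] for each $U_i\psi\in t$, $f$ can join some pair $s\sim^i_t s'$ which disagrees on $\psi$; and
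\item[(A2)] $f$ can split some pair $s\sim^i_{t'}s'$.
\end{itemize}
A set $G\subseteq C^i_r$ is \emph{stable} if every shadow which can split a member of $G$ is answered by a member of $G$. Unions of stable sets are stable, so there is a greatest stable set $G^i_r$, possibly empty.

\begin{lem}\label{lem-char}
A type $r$ has a DLR model if and only if for all $i$ and all $U_i\psi\in r$, some pair in $G^i_r$ disagrees on $\psi$. In that case it has one with at most $2^{\aleph_0}$ states.
\end{lem}

\begin{proof}
Assume first that $r$ holds at the distinguished state $\alpha$ of a DLR model. Let $\tau(x)$ be the set of sentences true at $x$; this is a type because $\FL$ is sound. Fix $i$, and put
\[
G=\{(\tau(x),\tau(y)):x\approx^i_\alpha y\text{ and }x\neq y\}.
\]
If $x$ lies in a non-singleton cell of $\approx^i_\alpha$, then $\alpha\notin a^i(\{x\})$. By Plausibility, some $z\in P^i(\alpha)$ has $P^i(z)\subseteq\{x\}$, and by reflexivity $z=x$. So $r\preceq^i\tau(x)$ and $\tau(x)$ is $i$-final. It follows that $G\subseteq C^i_r$. Also, for each $U_i\psi\in r$ some pair in $G$ disagrees on $\psi$. It remains to show that $G$ is stable.

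Suppose $f$ can split $(\tau(x_0),\tau(y_0))$, where $x_0\approx^i_\alpha y_0$ and $x_0\neq y_0$. Choose an event $E$ which splits $\{x_0,y_0\}$ and whose characteristic function takes a value in $f(\tau(w))$ at each state $w$. By \AUI{}, there are $x\approx^i_\alpha y$ with $x\in a^i(E)$ and $y\notin a^i(E)$. If $U_i\psi\in\tau(x)$, two states in one cell of $\approx^i_x$ disagree on $\psi$. They agree on $E$, so $f$ can join their types. And two states in one cell of $\approx^i_y$ disagree on $E$, so $f$ can split their types. Thus $(\tau(x),\tau(y))\in G$ answers $f$.

For the converse, assume the condition. Let $\Omega=\{\alpha\}\cup(\Tp\times\C)$, with $\tau(\alpha)=r$ and $\tau(t,z)=t$. Then $|\Omega|=2^{\aleph_0}$. We define the relations separately for each agent $i$. If $x\neq\alpha$ and $\tau(x)$ is $i$-final, let $P^i(x)=\{x\}$. Otherwise let
\[
P^i(x)=\{x\}\cup\{y\neq\alpha:\tau(x)\preceq^i\tau(y)\}.
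\]
The resulting relation is reflexive and transitive, and satisfies (L1).

A \emph{support} for a type $t$ is a countable set $W$ of pairs of states such that the types in each pair are related by $\sim^i_t$, and for each $U_i\psi\in t$, the types in some pair disagree on $\psi$. Every type has a support by Lemma~\ref{lem-witness}. If $\approx^i_x$ is the equivalence relation generated by a support for $\tau(x)$, then (L2) holds at $x$.

Consider all quadruples $(t,t',W,W')$ in which $(t,t')\in G^i_r$ and $W$ and $W'$ are supports for $t$ and $t'$. There are at most $(2^{\aleph_0})^{\aleph_0}=2^{\aleph_0}$ of them. So we can reserve for each quadruple two distinct states $x,y\neq\alpha$ of types $t$ and $t'$, using no state twice for agent $i$. Let $\approx^i_x$ and $\approx^i_y$ be generated by $W$ and $W'$, and let these sets $\{x,y\}$ be the non-singleton cells of $\approx^i_\alpha$. At each unreserved state other than $\alpha$, use any support for its type. By the definition of $C^i_r$ and our assumption, (L2) also holds at $\alpha$. So $\tau$ is a labeling, and $r$ holds at $\alpha$.

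We check the DLR axioms for an arbitrary event $E$. If $\alpha\in a^i(E)$, Plausibility and \AUI{} hold vacuously, and \KUI{} holds by reflexivity. Otherwise $E$ splits a reserved cell $\{x_0,y_0\}$. Both of these states belong to $P^i(\alpha)$ and access only themselves, which gives Plausibility as in Lemma~\ref{lem-fan}.

Let $f(t)$ be the set of values which the characteristic function of $E$ takes on states of type $t$. This shadow can split the member of $G^i_r$ for which $x_0$ and $y_0$ were reserved, so some $(t,t')\in G^i_r$ answers it. By (A1), there is a support $W$ for $t$ none of whose pairs is split by $E$. By (A2), $E$ splits a pair of states whose types are related by $\sim^i_{t'}$; add it to any support for $t'$ to obtain a support $W'$. The states $x$ and $y$ reserved for $(t,t',W,W')$ then satisfy $x\in a^i(E)$ and $y\notin a^i(E)$. As $x\approx^i_\alpha y$ and $x\in P^i(\alpha)$, this gives both \AUI{} and \KUI{}.
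\end{proof}

A theory with a DLR model is contained in a type with a DLR model, so part (i) of the theorem follows.

\subsection{The Complexity Bound}

An \emph{elimination} for $r$ and $i$ consists of a set $Z\subseteq C^i_r$, a well-ordering of $Z$, and for each $q\in Z$ a shadow $f_q$ which can split $q$, such that every member of $C^i_r$ which answers $f_q$ belongs to $Z$ and precedes $q$.

For any elimination, $Z$ is disjoint from $G^i_r$. For if $q$ were the least common member, stability would provide a member of $G^i_r$ answering $f_q$, and this would be an earlier common member. Conversely, there is an elimination with $Z=C^i_r\setminus G^i_r$. To construct it, remove pairs from $C^i_r$ one at a time, by transfinite recursion. As long as the remaining set is not stable, choose a shadow which can split one of its members and is answered by none of them, and remove that member. The removed pairs form an elimination, and the final remainder is stable, hence contained in $G^i_r$.

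By Lemma~\ref{lem-char}, $\Gamma\models\varphi$ is therefore equivalent to the following statement:
\begin{quote}
For every type $r\supseteq\Gamma\cup\{\neg\varphi\}$, there are an agent $i$, a sentence $U_i\psi\in r$ and an elimination for $r$ and $i$ whose set $Z$ contains every pair in $C^i_r$ which disagrees on $\psi$.
\end{quote}
Identify theories with members of $\C$ by an effective enumeration of sentences. Being a type, including a given recursively enumerable theory, the relation $s\sim^i_t s'$ and membership in $C^i_r$ are all arithmetical conditions. The set $Z$, its ordering and the relation ``$b\in f_q(s)$'' are relations on finite tuples from $\C$ and $\{0,1\}$, so together they are coded by one subset of $\C$. That a subset codes an elimination can be said using only quantifiers over $\N$ and $\C$; in particular, well-foundedness is the absence of an infinite descending sequence, and such a sequence is coded by a member of $\C$. Finally, by the axiom of choice, there is a suitable subset for every $r$ just in case there is a single subset of $\C\times\C$ whose section at each such $r$ is suitable. So the displayed statement is $\Sigma^2_1$, uniformly in $\varphi$ and the algorithm for $\Gamma$. This proves part (ii). \qed

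\end{document}
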